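# Sharp Rates and the Optimal Number of Augmentations for Random Smoothing in Kernel Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Random smoothing regularizes a kernel method by averaging over $N$ noisy copies of each of its $n$ inputs. The existing guarantees for data of low intrinsic dimension lose powers of $\log n$ and require $N$ to be at least quadratic in $n$. We determine the worst-case risk of the method, up to constants, for every $N$. Let $d$ be the intrinsic dimension, and let $s_0<s$ be the smoothness of the kernel and of the target on the support of the data. Gradient descent with polynomial noise of a fixed order, using early stopping or weight decay, has squared error of order at most
$$n^{-\frac{2s}{2s+d}}+n^{-\frac{2s_0}{2s_0+d}}N^{-\frac{d}{2s_0+d}},$$
and no noise distribution or tuning does better in the worst case. The minimax rate is therefore attained, with no logarithmic factor, exactly when $N\gtrsim n^{2(s-s_0)/(2s+d)}$. This threshold is sublinear in $n$. We also treat kernels smoother than the target, sharpen the rate for Gaussian noise, and correct the exponent previously stated for Sobolev targets on lower-dimensional sets.

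## 1 Introduction

Adding noise to the inputs is one of the simplest forms of data augmentation. In a kernel method it replaces the kernel by an average of its translates, which allows a rough kernel to learn a smooth function. The average is over finitely many draws of the noise, and their number governs the cost of the method.

Ding et al. (2023) analysed this procedure for kernel gradient descent. Their main theorems concern a kernel of Sobolev order $m_0$, a target of Sobolev order $m_f$, and inputs on a set of box-counting dimension $d$ in $\mathbb R^D$. They state the squared error rate $n^{-2m_f/(2m_f+d)}$, multiplied by $(\log n)^{2m_f+1}$ for polynomial noise and by $(\log n)^{D+1}$ for Gaussian noise. The order of their polynomial noise grows like $\log n$. They also require $N>4n^2/\eta^2$, where $\eta$ is the least eigenvalue of the Gram matrix of the fully smoothed kernel. In particular $N\gtrsim n^2$.

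We study the same algorithm for every $N\ge1$. Put $s_0=m_0-(D-d)/2$. Put $s=m_f-(D-d)/2$ for Sobolev targets and $s=m_f$ for Hölder targets. Define
$$r(n,N)=n^{-\frac{2s}{2s+d}}+n^{-\frac{2s_0}{2s_0+d}}N^{-\frac{d}{2s_0+d}},\qquad N^*=n^{\frac{2(s-s_0)_+}{2s+d}}.\tag{1}$$
The first term of $r(n,N)$ dominates when $N\ge N^*$. Our results are as follows.

- **Polynomial smoothing.** Noise of a fixed order gives risk $O(r(n,N))$, with no logarithmic factor. The observation errors need only have finite variance.
- **Gaussian smoothing.** The same bound holds with $n/(\log n)^{D-d}$ in place of $n$. In particular there is no logarithmic factor when $d=D$.
- **Lower bounds.** If $s_0<s$, the order $r(n,N)$ cannot be improved by any noise distribution. This remains true when the tuning is selected from a large list after seeing the data.

The lower bound shows that smoothing is needed. Without it ($N=1$), the worst-case rate is limited by the smoothness of the kernel. Further augmentations reduce the risk polynomially until $N$ reaches $N^*$, and after that they can change only the constant.

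For Sobolev targets with $d<D$, our exponent differs from that of Ding et al. (2023). Theirs is not attainable in that case, as we explain in Remark 4.3. We prove that it does hold for Hölder targets, under any distribution on the set.

Section 2 discusses earlier work, and Section 3 describes the estimator. Section 4 states the assumptions and theorems, and Section 5 concludes. All proofs are in the appendices.

## 2 Related Works

Early stopping in a reproducing kernel Hilbert space (RKHS) was studied by Yao et al. (2007) and Raskutti et al. (2014). On full-dimensional domains, minimax rates are known for misspecified Sobolev kernels (Zhang et al., 2024). They are also known for Gaussian kernels of fixed bandwidth, under a condition on the eigenfunctions (Lin and Reimherr, 2025).

Under a box-counting assumption, Hamm and Steinwart (2021) obtained the rate $n^{-2s/(2s+d)}(\log n)^{D+1}$ for clipped Gaussian kernel ridge regression, over a class that contains the Hölder functions. Tang et al. (2024) gave Bayesian results with logarithmic losses. Rosa et al. (2023) analysed ambient Matérn processes on smooth manifolds, and Takhanov (2026) related kernel eigenvalues on irregular sets to Kolmogorov widths. These works use exactly evaluated kernels, which in our setting corresponds to $N=\infty$. Our contribution is the analysis at finite $N$.

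The closest result on the number of augmentations is that of Tahmasebi et al. (2026). They consider projection estimators on a space of dimension $k$, augmented by $N$ uniformly drawn elements of a symmetry group. They obtain the sharp risk $k_{\rm inv}/n+k/(nN)$, where $k_{\rm inv}$ is the dimension of the invariant subspace. A similar $1/N$ effect drives our variance term. Here, however, the target is not invariant under the augmentations, so the random averaging must be inverted. Our lower bound also has to cover every noise distribution and every amount of regularization.

Several of our tools are classical. We bound eigenvalues by piecewise polynomial approximation, following Birman and Solomyak (1967). The loss of $(D-d)/2$ derivatives on a $d$-dimensional set comes from trace theory (Jonsson and Wallin, 1984). Lemma A.3 uses the PAC-Bayesian change of measure (Catoni, 2007). The comparison of gradient descent with ridge regression also appears in Ding et al. (2023). Repeated correction of a smoothing bias is a familiar device, used for instance by Tang et al. (2024). We apply it to the Monte Carlo error.

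## 3 Random Smoothing Kernel Regression

### 3.1 Problem Setting

We observe $y_j=f^*(x_j)+\epsilon_j$ for $j=1,\dots,n$. The inputs are i.i.d. from a distribution $P$ with compact support $\Omega\subset\mathbb R^D$, and $P_n$ is their empirical measure. We write $\|\cdot\|_P$ and $\|\cdot\|_n$ for the norms of $L_2(P)$ and $L_2(P_n)$. We write $\|\cdot\|_2$ and $\|\cdot\|_\infty$ for Lebesgue norms on $\mathbb R^D$, and $|\cdot|$ for the Euclidean norm.

The Sobolev space $\mathcal W^m$ on $\mathbb R^D$ has squared norm $\int|\mathcal Ff(\omega)|^2(1+|\omega|^2)^m\,d\omega$, where $\mathcal F$ is the Fourier transform. The Hölder space $\mathcal C^m$ consists of the functions with bounded derivatives up to order $\lceil m\rceil-1$, the highest of which are Hölder continuous with exponent $m-\lceil m\rceil+1$.

The base kernel is $K(x)=\int e^{i\omega^Tx}\rho(\omega)\,d\omega$, with $\rho$ even, nonnegative and integrable. Its RKHS on $\mathbb R^D$ is $\mathcal H$, and $\kappa=K(0)$.

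### 3.2 Gradient Descent with Finitely Many Augmentations

Draw i.i.d. vectors $\varepsilon_1,\dots,\varepsilon_N$, independently of the data. Let $\varphi$ be their characteristic function and let $\varphi_N(\omega)=N^{-1}\sum_ke^{i\omega^T\varepsilon_k}$. The smoothed kernel is
$$K_S(x)=\frac1{N^2}\sum_{k,l=1}^NK(x+\varepsilon_k-\varepsilon_l)=\int e^{i\omega^Tx}\rho(\omega)|\varphi_N(\omega)|^2\,d\omega.\tag{2}$$
With $\mathbf K=(K_S(x_i-x_j))_{ij}$ and $w_0=0$, the algorithm is
$$w_{t+1}=(1-\alpha)w_t-\frac\gamma n(\mathbf Kw_t-y),\qquad f_t=\sum_{j=1}^nw_{t,j}K_S(\cdot-x_j).\tag{3}$$
This is the estimator of Ding et al. (2023), with learning rate $\gamma/n$ and weight decay $\alpha$.

Call $(\gamma,\alpha,t)$ *admissible* if $\gamma>0$, $\alpha\ge0$, $t\ge1$ and $\alpha+\gamma K_S(0)\le1$. Since $K_S(0)\le\kappa$, the choice $\gamma=1/(2\kappa)$, $\alpha\le1/2$ is always admissible. The amount of regularization is measured by
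$$\lambda=(\alpha+1/t)/\gamma.\tag{4}$$

The two terms of $r(n,N)$ arise from the identity
$$\mathbb E|\varphi_N|^2=|\varphi|^2+\frac{1-|\varphi|^2}{N}.\tag{5}$$
On average, $K_S$ behaves like the fully smoothed kernel plus the rough kernel $K/N$.

Throughout, $c$ and $C$ are positive constants independent of $n$, $N$, $P$ and $f^*$. They may depend on $K$ and on the fixed parameters and constants in the hypotheses. In the lower bounds they do not depend on the law of $\varepsilon_k$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide such constants. All theorems hold for $n$ larger than such a constant.

## 4 Main Results

### 4.1 Assumptions

**Assumption 4.1.** The errors $\epsilon_j$ are i.i.d. and independent of the inputs, with mean zero and variance $\tau^2\in(0,\infty)$.

**Assumption 4.2.** We have $\rho(\omega)\asymp(1+|\omega|^2)^{-m_0}$ for some $m_0>D/2$.

**Assumption 4.3 (Smoothing noise).** We have $\varepsilon_k=\sigma\zeta_k$, where the $\zeta_k$ have a fixed law of one of two types.

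- **(C1) Polynomial noise.** All moments of $\zeta_k$ are finite, and $|\mathbb Ee^{i\omega^T\zeta_k}|\asymp(1+|\omega|^2)^{-m_\varepsilon}$ for some $m_\varepsilon>0$.
- **(C2) Gaussian noise.** $\zeta_k\sim N(0,I_D)$.

Matérn kernels satisfy Assumption 4.2. The generalized Laplace law, with characteristic function $(1+|\omega|^2/2)^{-m_\varepsilon}$, satisfies (C1).

**Assumption 4.4 (Low intrinsic dimension).** For some $d\in(0,D]$ and all $\delta\in(0,1]$, the set $\Omega$ can be covered by at most $c_\Omega\delta^{-d}$ sets of diameter at most $\delta$.

**Assumption 4.5 (Target).** One of the following holds.

- **(S)** $\|f^*\|_{\mathcal W^{m_f}}\le1$ with $m_f>D/2$, and
$$P\{x':|x'-x|\le\delta\}\le c_\Omega\delta^d\quad\text{for all }x\in\mathbb R^D,\ \delta>0.\tag{6}$$
In this case $s=m_f-(D-d)/2$.
- **(H)** $\|f^*\|_{\mathcal C^{m_f}}\le1$ with $m_f>0$. In this case $s=m_f$, and we assume $s\ne s_0$.

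Condition (6) takes the place of the uniform design of Ding et al. (2023). It holds for bounded densities on bounded subsets of $\mathbb R^D$ with $d=D$, and for bounded densities on compact $d$-dimensional submanifolds. No lower bound on the density is needed. Case (H) allows any distribution on $\Omega$. Remark 4.1 treats the excluded value $s=s_0$.

### 4.2 Low Intrinsic Dimension Space

The tuning is expressed through
$$M=\min(N,N^*),\qquad h=(M/n)^{\frac1{2\min(s,s_0)+d}},\qquad\lambda_n=h^{2s_0}/M.\tag{7}$$
If $s_0<s+d/2$, put $\hat f_t=f_t$. This covers every kernel that is no smoother than the target. If $s_0\ge s+d/2$, let $\hat f_t$ be $f_t$ clipped to $[-B,B]$, for a fixed $B\ge\|f^*\|_\infty$.

**Theorem 4.1 (Polynomial smoothing).** *Let Assumptions 4.1, 4.2, 4.3 (C1), 4.4 and 4.5 hold, with $2m_\varepsilon>s-s_0$. In case (H), let the noise be generalized Laplace. Take $\sigma\asymp hM^{1/(4m_\varepsilon)}$ and $\gamma=1/(2\kappa)$, and use either*

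1. *early stopping, with $\alpha=0$ and $t\asymp1/\lambda_n$; or*
2. *weight decay, with $\alpha\asymp\lambda_n$ and $t\gtrsim1/\lambda_n$.*

*Then, for every $N\ge1$,*
$$\mathbb E\|\hat f_t-f^*\|_P^2\le C\,r(n,N).$$
*In particular, the risk is at most $Cn^{-2s/(2s+d)}$ whenever $N\gtrsim N^*$.*

The expectation is over both the data and the augmentations.

**Theorem 4.2 (Gaussian smoothing).** *Let Assumptions 4.1, 4.2, 4.3 (C2), 4.4 and 4.5 hold. Compute $N^*,M,h,\lambda_n$ with $\tilde n=n/(\log n)^{D-d}$ in place of $n$. Take $\sigma=h\sqrt{\log(eM)}$, and choose $(\gamma,\alpha,t)$ as in Theorem 4.1. Then, for every $N\ge1$,*
$$\mathbb E\|\hat f_t-f^*\|_P^2\le C\,r(\tilde n,N).$$

The following table compares these theorems, for $N\ge N^*$, with the earlier statements.

| | Ding et al. (2023) | Theorems 4.1 and 4.2 |
|---|---|---|
| Logarithmic factor, polynomial noise | $(\log n)^{2m_f+1}$ | none |
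| Logarithmic factor, Gaussian noise | $(\log n)^{D+1}$ | $(\log n)^{2s(D-d)/(2s+d)}$ |
| Order of the polynomial noise | $\asymp\log n$ | fixed |
| Number of augmentations | $\gtrsim n^2$ | $N^*=o(n)$ |
| Observation errors | sub-Gaussian | finite variance |

**Remark 4.1.** In case (H) with $s=s_0$, the proofs give both bounds with an additional factor $\log n$. If $N\ge\log n$, this factor can be removed from Theorem 4.1 by taking $M=\log n$, $h=n^{-1/(2s+d)}$ and $\lambda_n=h^{2s}/M$. The lemmas of Appendix B are stated so as to cover this choice.

**Remark 4.2.** For bounded responses, Theorem 4.1 does not require knowledge of $s$ and $d$. Train on half of the sample with $\alpha=0$, $\sigma=2^{-i}$ and $t=2^j$ for $0\le i,j\le(\log n)^2$. Clip the candidates and select one on the other half. By Theorem 7.1 of Györfi et al. (2002), the selected estimator has risk at most twice that of the best candidate plus $C(\log\log n)/n$. This is $O(r(n,N))$.

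### 4.3 Lower Bounds

The next theorem shows that the second term of $r(n,N)$ is a property of the algorithm. Assumption 4.3 is not imposed, so the noise may be anisotropic, discrete or heavy-tailed, and its law may depend on $n$, $N$ and $P$.

A *tuning list* is a nonempty set of at most $\exp(n^{d/(4s+2d)})$ admissible triples. It may depend on the inputs and the augmentations, but not on the errors $\epsilon_j$.

**Theorem 4.3 (Necessary number of augmentations).** *Let Assumptions 4.1 and 4.2 hold with Gaussian errors. Let $d\in(0,D]$, $s>s_0$ and $1\le N\le N^*$, and let $c_\Omega$ be large enough in terms of $d$ and $D$.*

1. *There are a distribution $P$ satisfying Assumption 4.4 and (6), and a function $f^*\in C_c^\infty(\mathbb R^D)$ satisfying Assumption 4.5, with the following property. For every law of $\varepsilon_k$ and every tuning list $\mathcal T$,*
$$\mathbb P\Big(\min_{(\gamma,\alpha,t)\in\mathcal T}\|f_t-f^*\|_P^2\ge c\,r(n,N)\Big)\ge10^{-3}.$$
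*Here $f^*$ is fixed, and $P$ depends on $(n,N)$.*
2. *The same holds for one fixed $P$, with $f^*$ depending on $(n,N)$, if $c$ is replaced by $(\log n)^{-C}$.*

*Both statements hold in case (S) and in case (H).*

The minimum is inside the probability. The theorem therefore applies to any data-driven rule that picks a triple from the list.

The first term of $r(n,N)$ cannot be avoided by any estimator. This follows from the standard hypercube argument (Tsybakov, 2009), which we include to cover singular designs.

**Theorem 4.4 (Minimax lower bound).** *Let Assumption 4.1 hold with Gaussian errors, and let $P$ satisfy Assumption 4.4 and (6). In either case of Assumption 4.5, for every possibly randomized estimator $\hat f$ there is a target $f^*$ with*
$$\mathbb P\big(\|\hat f-f^*\|_P^2\ge cn^{-2s/(2s+d)}\big)\ge c.$$

Combining Theorem 4.1 with Theorem 4.3 for $N\le N^*$, and with Theorem 4.4 for $N>N^*$, gives the exact order.

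**Corollary 4.5.** *Let $s>s_0$, and let the kernel, the errors and $c_\Omega$ be as in Theorem 4.3. Then, uniformly in $N\ge1$,*
$$\inf\ \sup_{P,f^*}\ \mathbb E\|f_t-f^*\|_P^2\asymp r(n,N).$$
*The infimum is over all noise laws and all deterministic, almost surely admissible triples. The supremum is over the pairs satisfying Assumption 4.4 and the chosen case of Assumption 4.5. Hence the algorithm can attain the minimax rate if and only if $N\gtrsim N^*$.*

**Example 4.1.** The Laplace kernel $e^{-|x|}$ has $s_0=(d+1)/2$. For targets in $\mathcal C^3$ and $d=2$, the optimal worst-case risk is of order $n^{-3/4}+n^{-3/5}N^{-2/5}$. About $n^{3/8}$ augmentations are necessary and sufficient, in every fixed ambient dimension.

**Remark 4.3.** Theorems 4.1 and 4.2 of Ding et al. (2023) state the exponent $2m_f/(2m_f+d)$ for targets that are Sobolev of order $m_f$ on a full-dimensional set containing $\Omega$. Take $P$ uniform on a $d$-dimensional cube with $d<D$. Then $s<m_f$, and Theorem 4.4 shows that this exponent cannot hold uniformly over a Sobolev ball.

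It also fails for some fixed target. Indeed, $f_t$ is linear in the responses. By the Banach–Steinhaus theorem for the topology of convergence in probability, an $O_{\mathbb P}$ bound for every target would be uniform over the ball. The gap is in the proof of their Lemma D.1, which uses $\|g\|_P\le C\|g\|_2$. That inequality is false for singular $P$.

## 5 Conclusions and Discussion

For kernels rougher than the target, we have found the exact worst-case order of the risk of random smoothing as a function of $n$ and $N$. Polynomial noise of a fixed order is optimal among all noise distributions, and a sublinear number of augmentations gives the minimax rate.

Several questions remain. We have not shown that the logarithmic factor in Theorem 4.2 is necessary when $d<D$. For $s_0\ge s+d/2$, our bounds concern the clipped estimator. Theorem 4.3 is a worst-case statement, and regular designs may need fewer augmentations. It also uses the independence of the $\varepsilon_k$, so structured perturbations might do better. Finally, we have not treated the mixed smoothness classes considered by Ding et al. (2023).

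## Appendix A. Gradient Update and Error Decomposition

Define
$$T_Nu=\frac1N\sum_ku(\cdot+\varepsilon_k),\qquad\Phi_x=\frac1N\sum_kK(\cdot-x-\varepsilon_k)\in\mathcal H.$$
Then $\langle u,\Phi_x\rangle_{\mathcal H}=T_Nu(x)$ and $\langle\Phi_x,\Phi_{x'}\rangle_{\mathcal H}=K_S(x-x')$. In particular $\|\Phi_x\|_{\mathcal H}^2\le\kappa$. Put
$$\Sigma=\int\Phi_x\otimes\Phi_x\,dP,\qquad\hat\Sigma=\int\Phi_x\otimes\Phi_x\,dP_n,$$
$$\hat{\mathcal N}(\mu)=\operatorname{tr}\hat\Sigma(\hat\Sigma+\mu)^{-1},\qquad Q(v)=\langle v,(\hat\Sigma+\lambda)v\rangle_{\mathcal H}.$$
Note that $\|T_Nv\|_P^2=\langle v,\Sigma v\rangle_{\mathcal H}$.

Let $u_t=\sum_jw_{t,j}\Phi_{x_j}$. Then $f_t=T_Nu_t$, and (3) gives
$$u_t=g(\hat\Sigma)\frac1n\sum_jy_j\Phi_{x_j},\qquad g(z)=\gamma\sum_{i=0}^{t-1}(1-\alpha-\gamma z)^i.\tag{8}$$
For $x\in[0,1]$ we have $\frac{tx}{1+tx}\le1-(1-x)^t\le\frac{2tx}{1+tx}$. Apply this with $x=\alpha+\gamma z$. For an admissible triple and $z$ in the spectrum of $\hat\Sigma$, we obtain
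$$\frac1{z+\lambda}\le g(z)\le\frac2{z+\lambda},\qquad0\le1-zg(z)\le\frac\lambda{z+\lambda}.\tag{9}$$

The following three lemmas are proved in Appendix F.

**Lemma A.1.** *Let $u^\circ\in\mathcal H$ depend only on the augmentations, and put $v=u_t-u^\circ$. The expectation over the errors satisfies*
$$\mathbb E_\epsilon Q(v)\le3\lambda\|u^\circ\|_{\mathcal H}^2+12\|f^*-T_Nu^\circ\|_n^2+12\tau^2\hat{\mathcal N}(\lambda)/n.$$

**Lemma A.2.** *Fix $\mu>0$ and condition on the augmentations. With probability at least $1-8(1+\kappa/\mu)e^{-n\mu/(10\kappa)}$,*
$$\tfrac12(\Sigma+\mu)\preceq\hat\Sigma+\mu\preceq\tfrac32(\Sigma+\mu).\tag{10}$$

**Lemma A.3.** *Let $v\in\mathcal H$ depend arbitrarily on the data and the augmentations, with $\mathbb E\|v\|_{\mathcal H}^2<\infty$. Then*
$$\mathbb E\int\min\{(T_Nv)^2,1\}\,dP\le4\,\mathbb E\Big[Q(v)+\frac1n\int_\lambda^\infty\hat{\mathcal N}(\mu)\frac{d\mu}\mu\Big].$$

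## Appendix B. Effect of Finitely Many Augmentations

The lemmas in this appendix are proved in Appendix G. In the first two, the assumptions of Theorem 4.1 or 4.2 hold, and $\sigma$ is related to $(h,M)$ as in that theorem. In place of (7), we need only
$$\log(1/h)\asymp\log n,\qquad1\le M\le\min(N,n),\qquad\lambda\asymp h^{2s_0}/M,\qquad\sigma\le1.\tag{11}$$

**Lemma B.1 (Effective dimension).** *For all inputs in $\Omega$, all augmentations and all $\mu>0$, we have $\hat{\mathcal N}(\mu)\le C\mu^{-d/(2s_0)}$. Under (11),*
$$\mathbb E\hat{\mathcal N}(\lambda)\le\begin{cases}Ch^{-d}&\text{for polynomial noise},\\ Ch^{-d}(\log n)^{D-d}&\text{for Gaussian noise}.\end{cases}$$

**Lemma B.2 (Approximation).** *Let*
$$\mathcal A=\min_{u\in\mathcal H}\big\{\|f^*-T_Nu\|_P^2+\lambda\|u\|_{\mathcal H}^2\big\}.$$
*Under (11), $\mathbb E\mathcal A\le C(h^{2s}+\lambda)$. In case (H) with $s=s_0$, the bound is $C(h^{2s}+\lambda\log n)$.*

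This error can be much smaller than the Monte Carlo variance $1/N$, because $u$ can compensate for the particular augmentations that were drawn.

**Lemma B.3 (Eigenvalues that survive smoothing).** *Let Assumptions 4.2 and 4.4 and condition (6) hold. Take any noise law, any $N\ge1$ and any $h\in(0,1]$. With probability at least $1/512$, the operator $\Sigma$ has at least $ch^{-d}$ eigenvalues that are at least $ch^{2s_0}/N$.*

## Appendix C. Proof of Theorems 4.1 and 4.2

Consider Theorem 4.1 first. Both tuning rules are admissible for large $n$ and give $\lambda\asymp\lambda_n$.

Substitution in (7) shows that $h\le n^{-1/(2s+d)}$ and that $h^{-d}/n$ is the larger of the two terms of $r(n,N)$. If $s_0\le s$, then $\lambda_n=h^{-d}/n$. If $s_0>s$, then $M=1$ and $h=n^{-1/(2s+d)}$. In both cases,
$$\max(h^{2s},\lambda_n)\le h^{-d}/n,\qquad M\le h^{-2(s-s_0)_+},\qquad\lambda_n\ge n^{-\frac{2\max(s,s_0)}{2s+d}}.\tag{12}$$
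Since $2m_\varepsilon>(s-s_0)_+$, the second inequality gives $\sigma\to0$ uniformly in $N$. Thus (11) holds.

Let $u^\circ$ attain the minimum defining $\mathcal A$, and put $f^\circ=T_Nu^\circ$ and $v=u_t-u^\circ$. The function $f^\circ$ is independent of the inputs, so $\mathbb E\|f^*-f^\circ\|_n^2=\mathbb E\|f^*-f^\circ\|_P^2$. Lemmas A.1, B.1 and B.2 yield
$$\mathbb E\|f^*-f^\circ\|_P^2+\mathbb EQ(v)\le C(h^{2s}+\lambda+h^{-d}/n)\le Cr(n,N).\tag{13}$$

**Case $s_0<s+d/2$.** Since $f_t-f^\circ=T_Nv$, it suffices to bound $\mathbb E\|T_Nv\|_P^2$. Let $\mathcal E$ be the event (10) with $\mu=\lambda$. It does not depend on the errors. On $\mathcal E$ we have $\|T_Nv\|_P^2\le2Q(v)$, and (13) applies.

Off $\mathcal E$, we use $\|T_Nv\|_P^2\le\kappa Q(v)/\lambda$. Comparison with $u=0$ gives $\lambda\|u^\circ\|_{\mathcal H}^2\le\|f^*\|_\infty^2\le C$, so $\|f^*-f^\circ\|_\infty^2\le C/\lambda$. As $\hat{\mathcal N}\le n$, Lemma A.1 gives $\mathbb E_\epsilon Q(v)\le C/\lambda$. The complement of $\mathcal E$ therefore contributes at most $C\lambda^{-3}e^{-n\lambda/(10\kappa)}$. By (12), $n\lambda$ is at least a positive power of $n$, so this contribution is $O(1/n)$.

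**Case $s_0\ge s+d/2$.** Clipping is a contraction that fixes $f^*$. Hence
$$|\hat f_t-f^*|\le\min\{|T_Nv|,2B\}+|f^\circ-f^*|.$$
Here $M=1$, and the first part of Lemma B.1 gives
$$\int_\lambda^\infty\hat{\mathcal N}(\mu)\frac{d\mu}\mu\le C\lambda^{-d/(2s_0)}\le Ch^{-d}.$$
Lemma A.3 and (13) complete the proof of Theorem 4.1.

For Theorem 4.2, the relations (12) hold with $\tilde n$ in place of $n$, and again $\sigma\to0$. Lemma B.1 gives $\mathbb E\hat{\mathcal N}(\lambda)/n\le Ch^{-d}/\tilde n$. Thus (13) holds with $r(\tilde n,N)$ as its final bound, and the two cases are unchanged. ∎

## Appendix D. Proof of Theorem 4.3

Put $h=(N/n)^{1/(2s_0+d)}$ and $p=h^{2s_0}/N=h^{-d}/n$. Since $N\le N^*$, we have $p\asymp r(n,N)$ and $np\ge n^{d/(2s+d)}$.

We construct $P$, a set $A$ and a smooth target such that
$$p/4\le P(A)\le p,\qquad f^*=a1_A\text{ on }\Omega.\tag{14}$$
Here $a\in(0,1]$ is constant in part 1, and $a\ge(\log n)^{-C}$ in part 2. Strong regularization will fail to fit $A$, and weak regularization will fit too much noise.

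### D.1 The designs

Fix a probability measure $P_0$ on $[0,1]^D$ that satisfies Assumption 4.4 and (6). For integer $d$, take the uniform law on a $d$-dimensional cube. Otherwise take the product of $D$ self-similar Cantor measures of dimension $d/D$. Let $\mathbf 1=(1,\dots,1)$.

For part 1, let $P'$ be the image of $P_0$ under $x\mapsto3\cdot\mathbf 1+p^{1/d}x$, and let $A$ be its support. Set $P=(P_0+pP')/(1+p)$. By scaling, $pP'$ satisfies (6) with the same constant as $P_0$. So $P$ satisfies both design conditions with a constant independent of $p$. Let $f^*$ be a small fixed multiple of a smooth bump that equals $1$ on $[3,4]^D$ and $0$ on $[0,1]^D$.

For part 2, let $P^{(k)}$ be the image of $P_0$ under $x\mapsto(3+k^{-1/d})\mathbf 1+2^{-k/d}x$, with support $A_k$. Choose $k_0$ so large that, among the sets with $k\ge k_0$, each $A_k$ is at distance at least $ck^{-1-1/d}$ from the others. Let $P$ be proportional to $P_0+\sum_{k\ge k_0}2^{-k}P^{(k)}$.

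To check (6), let $A_k$ be the first of these sets met by a ball of radius $\delta$. It contributes at most $C\delta^d$. If the ball meets a later set, then $\delta\ge ck^{-1-1/d}\ge c'2^{-k/d}$. In that case all later sets together contribute at most $2^{-k}\le C\delta^d$.

To check Assumption 4.4, note that each $A_k$ can be covered by $C(1+2^{-k}\delta^{-d})$ sets of diameter $\delta$. The sum over $k\le\delta^{-d}$ is at most $C\delta^{-d}$. The remaining sets $A_k$ lie within distance $C\delta$ of $3\cdot\mathbf 1$.

Now take $A=A_k$ with $p/2<2^{-k}\le p$, so that $k_0\le k\le C\log n$ for large $n$. A smooth bump of width $ck^{-1-1/d}$ and height $a=ck^{-C}$ lies in the required unit ball and satisfies (14).

### D.2 The error of each triple

Take $\mu=c_1p$, with $c_1\le8\kappa$ sufficiently small. Let $\mathcal E$ be the event that

- $\Sigma$ has at least $q$ eigenvalues that are at least $5\mu$, where $q\ge cnp$ is the count from Lemma B.3;
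- (10) holds;
- $P_n(A)\le2p$.

By Lemmas B.3 and A.2 and Chebyshev's inequality, $\mathbb P(\mathcal E)\ge1/512-o(1)$, uniformly in $N$ and the noise law. Condition on inputs and augmentations in $\mathcal E$. This fixes $\mathcal T$. For a triple in $\mathcal T$, (8) gives
$$f_t=\bar f+T_Ng(\hat\Sigma)Z,\qquad Z=\frac1n\sum_j\epsilon_j\Phi_{x_j}\sim N(0,\tau^2\hat\Sigma/n),$$
where $\bar f$ is the output for noiseless responses.

**Case $\lambda\ge8\kappa p$.** By (9) and (14),
$$\|\bar f\|_\infty\le\frac{2\kappa}\lambda\,aP_n(A)\le\frac a2.$$
The unit vector $\xi=1_A/\sqrt{P(A)}$ of $L_2(P)$ therefore satisfies $\langle f^*-\bar f,\xi\rangle_P\ge a\sqrt p/4$.

The variable $\langle f_t-\bar f,\xi\rangle_P$ is a centred Gaussian. Since $\mu\le\lambda$, (10) gives $\Sigma\preceq2(\hat\Sigma+\lambda)$. By (9), the variance is at most
$$\frac{\tau^2}n\big\|\hat\Sigma^{1/2}g(\hat\Sigma)\,\Sigma\,g(\hat\Sigma)\hat\Sigma^{1/2}\big\|\le\frac{8\tau^2}n.$$
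Thus $\|f_t-f^*\|_P\ge a\sqrt p/8$, except with probability at most $e^{-ca^2np}$.

**Case $\lambda<8\kappa p$.** Let $(\eta_i,\psi_i)$ be the eigenpairs of $\hat\Sigma$, in decreasing order. The left inequality of (10) gives $\eta_q\ge2\mu$. For $v$ in the span of $\psi_1,\dots,\psi_q$, the right inequality then gives
$$\langle v,\Sigma v\rangle\ge\tfrac23\big(\langle v,\hat\Sigma v\rangle-\tfrac\mu2\|v\|_{\mathcal H}^2\big)\ge\tfrac12\langle v,\hat\Sigma v\rangle.$$
Also, by (9), $\eta_ig(\eta_i)\ge2\mu/(2\mu+8\kappa p)=:c_2$ for $i\le q$.

Write $Z=\tau\sum_i\sqrt{\eta_i/n}\,z_i\psi_i$ with independent standard normal $z_i$, and condition on the $z_i$ with $i>q$. Two values $z,z'\in\mathbb R^q$ of the remaining coordinates give estimators whose squared distance in $L_2(P)$ is at least $c_2^2\tau^2|z-z'|^2/(2n)$. Hence the set of $z$ for which $\|f_t-f^*\|_P^2\le\delta^2q/n$ lies in a ball of radius $C\delta\sqrt q$.

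Bounding the Gaussian density by its maximum shows that this ball has probability at most $(\sqrt e\,C\delta)^q$. For a small constant $\delta$, this is at most $e^{-q}$. Thus $\|f_t-f^*\|_P^2\ge cp$, except with probability at most $e^{-cnp}$.

In both cases the squared error is at least $ca^2p$, except with conditional probability at most $e^{-ca^2np}$. Since $\log|\mathcal T|\le n^{d/(4s+2d)}=o(a^2np)$, a union bound completes the proof. ∎

## Appendix E. Proof of Theorem 4.4

Put $h=n^{-1/(2s+d)}$ and partition $\mathbb R^D$ into a grid of cubes of side $h$. At most $Ch^{-d}$ of them meet $\Omega$. Split the cubes into $3^D$ classes according to their indices modulo $3$. One class has mass at least $3^{-D}$. Let $I_1,\dots,I_q$ be its cubes that meet $\Omega$.

Let $b_i$ be translates of one rescaled smooth bump with values in $[0,1]$, equal to $1$ on $I_i$ and supported in the concentric cube of side $2h$. For $\vartheta\in\{\pm1\}^q$ put $f_\vartheta=c_0h^s\sum_i\vartheta_ib_i$. The supports are disjoint, so for every multi-index $\beta$,
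$$\|\partial^\beta f_\vartheta\|_\infty\le C_\beta c_0h^{s-|\beta|},\qquad\|\partial^\beta f_\vartheta\|_2\le C_\beta c_0h^{s+(D-d)/2-|\beta|}.$$
By interpolation, $f_\vartheta$ lies in the required unit ball when $c_0$ is small.

By (6), changing one sign gives a Kullback–Leibler divergence of at most $Cc_0^2nh^{2s+d}/\tau^2$, which is at most $1/2$ for small $c_0$. The total variation distance is then at most $1/2$. For any $\hat f$, the two losses on $I_i$ sum to at least $2c_0^2h^{2s}P(I_i)$. Summing over $i$ shows that the risk, averaged over $\vartheta$, is at least $3^{-D}c_0^2h^{2s}/2$.

We may clip $\hat f$ at $\pm c_0h^s$ without increasing its loss. The loss is then at most $4c_0^2h^{2s}$, so the bound in expectation implies the bound in probability. ∎

## Appendix F. Proofs of the Lemmas in Appendix A

### F.1 Proof of Lemma A.1

By (8),
$$v=-(I-g(\hat\Sigma)\hat\Sigma)u^\circ+g(\hat\Sigma)\frac1n\sum_j(f^*-T_Nu^\circ)(x_j)\Phi_{x_j}+g(\hat\Sigma)\frac1n\sum_j\epsilon_j\Phi_{x_j}.$$
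From (9), $(z+\lambda)(1-zg(z))^2\le\lambda$ and $(z+\lambda)zg(z)^2\le4z/(z+\lambda)$. So the values of $Q$ at the first two terms are at most $\lambda\|u^\circ\|_{\mathcal H}^2$ and $4\|f^*-T_Nu^\circ\|_n^2$. Its expected value at the third is at most $4\tau^2\hat{\mathcal N}(\lambda)/n$. Finally, $Q(v)$ is at most three times the sum of the three values. ∎

### F.2 Proof of Lemma A.2

We use Theorem 7.3.1 of Tropp (2015) in the following form. Let $X_j$ be independent centred self-adjoint matrices with $\|X_j\|\le U$ and $\sum_j\mathbb EX_j^2\preceq V$. For $y\ge\|V\|^{1/2}+U/3$,
$$\mathbb P\Big(\Big\|\sum_jX_j\Big\|\ge y\Big)\le8\frac{\operatorname{tr}V}{\|V\|}\exp\Big(-\frac{y^2/2}{\|V\|+Uy/3}\Big).$$

Put $X_j=(\Sigma+\mu)^{-1/2}(\Phi_{x_j}\otimes\Phi_{x_j}-\Sigma)(\Sigma+\mu)^{-1/2}$ and $U=\kappa/\mu$. Then $\|X_j\|\le U$ and $\mathbb EX_j^2\preceq U\Sigma(\Sigma+\mu)^{-1}$.

Compress these operators to a finite-dimensional subspace. Raise the top eigenvalue of the compression of $\Sigma(\Sigma+\mu)^{-1}$ to $1$, and multiply by $nU$. This gives a valid $V$ with $\|V\|=nU$ and $\operatorname{tr}V/\|V\|\le1+\kappa/\mu$. If $n\ge9U$, take $y=n/2$ and let the subspaces increase to $\mathcal H$. If $n<9U$, the claimed failure probability exceeds $1$ and there is nothing to prove. ∎

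### F.3 Proof of Lemma A.3

Condition on the augmentations, and put
$$\Gamma=\log\det(I+\hat\Sigma/\lambda)=\int_\lambda^\infty\hat{\mathcal N}(\mu)\frac{d\mu}\mu.$$
Then $\hat{\mathcal N}(\lambda)\le\Gamma\le\kappa/\lambda$. By projecting $v$ and $\Phi_x$ onto increasing finite-dimensional subspaces and using dominated convergence, we may assume that $\mathcal H$ has finite dimension.

For $w\in\mathcal H$, let $\ell_w(x)=\min\{\langle w,\Phi_x\rangle^2,1\}$ and $G(w)=n(\frac12P\ell_w-P_n\ell_w)$. Since $e^{-z}\le1-z/2$ on $[0,1]$, we have $\mathbb Ee^{G(w)}\le1$ for each fixed $w$. Define
$$\pi_0=N\big(0,(n\lambda)^{-1}I\big),\qquad\pi_1=N\big(v,n^{-1}(\hat\Sigma+\lambda)^{-1}\big).$$
The change of measure inequality states that $\int G\,d\pi_1\le\mathrm{KL}(\pi_1\|\pi_0)+\log\int e^G\,d\pi_0$. With Jensen's inequality, it gives
$$\mathbb E\int G\,d\pi_1\le\mathbb E\,\mathrm{KL}(\pi_1\|\pi_0)=\tfrac12\mathbb E\big[n\lambda\|v\|_{\mathcal H}^2+\Gamma-\hat{\mathcal N}(\lambda)\big].$$
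Since $\pi_1$ is symmetric about $v$, we have $\int\ell_w(x)\,d\pi_1(w)\ge\ell_v(x)/2$. Also,
$$\int P_n\ell_w\,d\pi_1(w)\le\langle v,\hat\Sigma v\rangle+\hat{\mathcal N}(\lambda)/n.$$
Together these yield $\frac14\mathbb EP\ell_v\le\mathbb E[Q(v)+\Gamma/n]$. ∎

## Appendix G. Proofs of the Lemmas in Appendix B

We begin with two facts. Write $e_\omega(x)=e^{i\omega^Tx}$. By (2), for $\nu\in\{P,P_n\}$ the operator $\int\Phi_x\otimes\Phi_x\,d\nu$ has the same nonzero eigenvalues as
$$\mathcal L_\nu=\int\rho(\omega)|\varphi_N(\omega)|^2\,e_\omega\otimes e_\omega\,d\omega\quad\text{on complex }L_2(\nu).\tag{15}$$

Next, if (6) holds and $\mathcal Fv$ is supported in $\{|\omega|\le R\}$, then
$$\|v\|_P^2\le CR^{D-d}\|v\|_2^2.\tag{16}$$
To see this, write $v=v*\eta_R$, where $\eta_R=R^D\eta(R\,\cdot)$ for a fixed Schwartz function $\eta$. By the Cauchy–Schwarz inequality, $|v|^2\le C|v|^2*|\eta_R|$. Summing (6) over dyadic annuli gives $\sup_y\int|\eta_R(x-y)|\,dP(x)\le CR^{D-d}$, and (16) follows.

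### G.1 Proof of Lemma B.1

For $\delta\le1$, partition $\Omega$ into at most $c_\Omega\delta^{-d}$ Borel cells of diameter at most $\delta$. Let $V(\delta,k)$ be the space of functions that are polynomials of degree less than $k$ on each cell. Its dimension is at most $c_\Omega k^D\delta^{-d}$. By Taylor's formula, in $L_2(P_n)$,
$$\operatorname{dist}(e_\omega,V(\delta,k))\le\min\{1,(\delta|\omega|)^k/k!\}.$$

The operator $\mathcal L_{P_n}(\mathcal L_{P_n}+\mu)^{-1}$ is bounded above by both $I$ and $\mathcal L_{P_n}/\mu$. Splitting its trace over a subspace $V$ and its orthogonal complement gives
$$\hat{\mathcal N}(\mu)\le\dim V+\frac1\mu\int\rho\,|\varphi_N|^2\operatorname{dist}(e_\omega,V)^2\,d\omega.\tag{17}$$
We shall also use $2m_0-D=2s_0-d$ and the scaling identity
$$\int|\omega|^{-2b}\min\{1,\delta|\omega|\}^{2k}\,d\omega=C_{b,k}\,\delta^{2b-D},\qquad D/2<b\le k.\tag{18}$$

*The deterministic bound.* For $\mu\le1$, use $|\varphi_N|\le1$ and $V=V(\mu^{1/(2s_0)},\lceil m_0\rceil)$ in (17). For $\mu>1$, use $\hat{\mathcal N}(\mu)\le\kappa/\mu$ and $d<2s_0$.

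*Polynomial noise.* By (5),
$$\rho\,\mathbb E|\varphi_N|^2\le C\sigma^{-4m_\varepsilon}|\omega|^{-2m_0-4m_\varepsilon}+CN^{-1}|\omega|^{-2m_0}.$$
With $V=V(h,\lceil m_0+2m_\varepsilon\rceil)$, (17) and (18) give
$$\mathbb E\hat{\mathcal N}(\lambda)\le Ch^{-d}+C\lambda^{-1}h^{2s_0-d}\big((h/\sigma)^{4m_\varepsilon}+N^{-1}\big)\le Ch^{-d}.$$

*Gaussian noise.* Let $k=\lceil\log(1/\lambda)\rceil\asymp\log n$, so that $kh\le1$ for large $n$. Take
$$V=V(h,\lceil m_0\rceil)+V(kh/e^2,k),$$
which has dimension at most $Ch^{-d}k^{D-d}$. For $|\omega|\le1/h$, the distance from $e_\omega$ to $V$ is at most $(k/e^2)^k/k!\le e^{-k}$. These frequencies contribute at most $\kappa e^{-2k}/\lambda\le C$ to (17). For $|\omega|>1/h$, (5) gives $\mathbb E|\varphi_N|^2\le2/M$. By (18), their expected contribution is at most $Ch^{2s_0-d}/(M\lambda)\le Ch^{-d}$. ∎

### G.2 Proof of Lemma B.2

Put $m=s+(D-d)/2$, so that $m-m_0=s-s_0$. For Gaussian noise, let $m_\varepsilon$ denote a fixed positive integer with $2m_\varepsilon>s-s_0$. For both types of noise we then have $\sigma\le ChM^{1/(4m_\varepsilon)}$.

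**Step 1: decomposition of the target.** Let $\Lambda_j$, $j\ge0$, be the usual smooth Littlewood–Paley multipliers, which sum to the identity. Their symbols are supported in $\{|\omega|\le2\}$ for $j=0$ and in $\{2^{j-1}\le|\omega|\le2^{j+1}\}$ for $j\ge1$. Let $\mathcal B_j$ be the space of real $L_2$ functions with spectrum in the $j$th of these sets. On $\mathcal B_j$ define
$$\|v\|_{(j)}=2^{j(D-d)/2}\|v\|_2\ \text{ in case (S)},\qquad\|v\|_{(j)}=\|v\|_\infty\ \text{ in case (H)}.$$
In both cases $\|v\|_P\le C\|v\|_{(j)}$, by (16) in case (S).

We claim that $f^*=\sum_jF_j$ uniformly on $\Omega$, with $F_j\in\mathcal B_j$ and
$$\|F_j\|_{(j)}\le C2^{-js},\qquad\|F_j\|_2\le C2^{-jm}.\tag{19}$$
In case (S), take $F_j=\Lambda_jf^*$. Then we also have $\sum_j4^{jm}\|F_j\|_2^2\le C$.

In case (H), we have $\|\partial^\beta\Lambda_if^*\|_\infty\le C_\beta2^{i(|\beta|-s)}$. Choose smooth cutoffs $\chi_i$ equal to $1$ on $\Omega$, supported within distance $2^{-i}$ of $\Omega$, and satisfying $\|\partial^\beta\chi_i\|_\infty\le C_\beta2^{i|\beta|}$. By Assumption 4.4, their supports have volume at most $C2^{-i(D-d)}$. So $G_i=\chi_i\Lambda_if^*$ satisfies
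$$\|\partial^\beta G_i\|_\infty\le C_\beta2^{i(|\beta|-s)},\qquad\|\partial^\beta G_i\|_2\le C_\beta2^{i(|\beta|-m)}.$$
The function $\tilde f=\sum_iG_i$ is bounded and uniformly continuous, and it equals $f^*$ on $\Omega$. Put $F_j=\Lambda_j\tilde f$. For a fixed integer $k>m$,
$$\|F_j\|_\infty\le C\sum_i\min\{1,2^{(i-j)k}\}2^{-is}\le C2^{-js}.$$
The same sum with $m$ in place of $s$ bounds $\|F_j\|_2$. This proves (19).

**Step 2: inversion of the mean smoothing operator.** Let $T=\mathbb ET_N$, the Fourier multiplier with symbol $\varphi$. It is invertible on each $\mathcal B_j$. In this step and the next, $\|\cdot\|$ stands for either $\|\cdot\|_2$ or $\|\cdot\|_{(j)}$.

By Bernstein's inequality, there is $C_0\ge1$ such that $\|\Delta v\|\le C_04^j\|v\|$ on $\mathcal B_j$. Put $z_j=2^jh$, and let $J$ be the largest integer with $C_0z_J^2\le1$. Then $2^J\asymp1/h$. We claim that
$$\|T^{-1}v\|\le C\big(1+M^{1/2}z_j^{2m_\varepsilon}\big)\|v\|,\qquad v\in\mathcal B_j,\ j\le J.\tag{20}$$

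For polynomial noise, it suffices to bound the operator norm by $C(1+2^j\sigma)^{2m_\varepsilon}$. In $L_2$ this follows from (C1) and Plancherel's theorem. The supremum norm is needed only for generalized Laplace noise. In that case, multiply the rescaled symbol $(1+4^j\sigma^2|\omega|^2/2)^{m_\varepsilon}$ by a fixed smooth cutoff that equals $1$ on the rescaled spectral set and, for $j\ge1$, vanishes near the origin. All derivatives of the product up to order $D+1$ are at most $C(1+2^j\sigma)^{2m_\varepsilon}$, where we use $\sigma\le1$ for $j=0$. The $L_1$ norm of the corresponding convolution kernel therefore obeys the same bound.

For Gaussian noise, $T^{-1}=\exp(-\sigma^2\Delta/2)$ has norm at most $e^{yz}$, where $y=\frac12\log(eM)$ and $z=C_0z_j^2\le1$. Now (20) follows from
$$e^{yz}\le C\Big(1+\sum_{k\ge m_\varepsilon}\frac{(yz)^k}{k!}\Big)\le C(1+z^{m_\varepsilon}e^y).$$

**Step 3: powers of the Monte Carlo error.** Put $W_kv=v(\cdot+\varepsilon_k)-Tv$. These operators are independent and centred, they commute, and they preserve $\mathcal B_j$. Bernstein's inequality gives
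$$\|v(\cdot+x)-v(\cdot+x')\|\le C\min\{1,2^j|x-x'|\}\|v\|\quad\text{on }\mathcal B_j.$$
Hence
$$\|W_kv\|\le C\theta_j(1+|\zeta_k|)\|v\|,\qquad\theta_j=\min\{1,2^j\sigma\}.$$

For a deterministic $v\in\mathcal B_j$ and an integer $l\ge1$,
$$\mathbb E\|(T_N-T)^lv\|_P^2=N^{-2l}\sum_{k_1,\dots,k_{2l}}\mathbb E\langle W_{k_1}\cdots W_{k_l}v,\ W_{k_{l+1}}\cdots W_{k_{2l}}v\rangle_P.$$
A term vanishes if some index occurs exactly once. The remaining tuples have at most $l$ distinct indices, so there are at most $C_lN^l$ of them. By Hölder's inequality and the moment assumption, each contributes at most $C_l\theta_j^{2l}\|v\|_{(j)}^2$ to the sum. Thus
$$\mathbb E\|(T_N-T)^lv\|_P^2\le C_l(\theta_j^2/N)^l\|v\|_{(j)}^2.$$
The same argument proves this inequality with $\|\cdot\|_2$ on both sides.

Put $b=\min\{1,2m_\varepsilon\}$. Then $\theta_j\le(2^j\sigma)^b\le CM^{1/2}z_j^b$. Since also $\theta_j\le1$ and $M\le N$,
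$$N^{-1/2}\theta_j\big(1+M^{1/2}z_j^{2m_\varepsilon}\big)\le Cz_j^b,\qquad j\le J.$$
Let $\mathcal R=I-T_NT^{-1}$, so that $\mathcal R^l=(T-T_N)^lT^{-l}$. Combining the last two displays with (20), we obtain for $j\le J$ and $l\ge0$
$$\mathbb E\|\mathcal R^lv\|_P^2\le C_lz_j^{2bl}\|v\|_{(j)}^2,\qquad\mathbb E\|\mathcal R^lv\|_2^2\le C_l\|v\|_2^2.\tag{21}$$

**Step 4: the approximant.** Fix an integer $L>s/b$, and define
$$U_j=\sum_{l=0}^{L-1}\mathcal R^lT^{-1}F_j\in\mathcal B_j,\qquad u=\sum_{j\le J}U_j.$$
Since $T_NT^{-1}=I-\mathcal R$, the sum telescopes to give $T_NU_j=F_j-\mathcal R^LF_j$. By Minkowski's inequality, (19) and (21),
$$\big(\mathbb E\|f^*-T_Nu\|_P^2\big)^{1/2}\le C\sum_{j\le J}2^{-js}z_j^{bL}+C\sum_{j>J}2^{-js}\le Ch^s.$$

By Assumption 4.2, the norm of $\mathcal H$ is equivalent to that of $\mathcal W^{m_0}$. The spectra of the $U_j$ have bounded overlap. Thus (20) and (21) give
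$$\lambda\mathbb E\|u\|_{\mathcal H}^2\le C\lambda\sum_{j\le J}4^{jm_0}\|F_j\|_2^2+C\lambda M\sum_{j\le J}4^{jm_0}z_j^{4m_\varepsilon}\|F_j\|_2^2.$$
By (19) and $\lambda M\asymp h^{2s_0}$, the second term is at most
$$Ch^{2s}\sum_{j\le J}z_j^{4m_\varepsilon-2(s-s_0)}\le Ch^{2s}.$$
The first term is at most $C\lambda$ if $s_0<s$, and at most $C\lambda h^{2(s-s_0)}\le Ch^{2s}$ if $s_0>s$. If $s_0=s$, it is at most $C\lambda$ in case (S), and at most $C\lambda(J+1)\le C\lambda\log n$ in case (H). ∎

### G.3 Proof of Lemma B.3

Fix $\omega$. By (5), $\mathbb E|\varphi_N|^2\ge\max\{|\varphi|^2,1/N\}$. The centred variables $e^{i\omega^T\varepsilon_k}-\varphi$ have modulus at most $2$ and variance at most $1$. So $\mathbb E|\varphi_N-\varphi|^4\le7/N^2$, and
$$\mathbb E|\varphi_N|^4\le8(|\varphi|^4+7N^{-2})\le64(\mathbb E|\varphi_N|^2)^2.$$
The Paley–Zygmund inequality gives $\mathbb P(|\varphi_N(\omega)|^2\ge1/(2N))\ge1/256$. Therefore the set
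$$\mathcal G=\{\omega:|\omega|\le1/h,\ |\varphi_N(\omega)|^2\ge1/(2N)\}$$
fills an expected fraction at least $1/256$ of the ball of radius $1/h$. With probability at least $1/512$, it fills a fraction at least $1/512$. On this event its volume satisfies $|\mathcal G|\ge ch^{-D}$.

Consider $\mathcal L'=\int_{\mathcal G}e_\omega\otimes e_\omega\,d\omega$ on $L_2(P)$. It equals $SS^*$, where $S:L_2(\mathcal G)\to L_2(P)$ maps $\psi$ to $\int_{\mathcal G}\psi(\omega)e_\omega\,d\omega$. By (16) and Plancherel's theorem, $\|\mathcal L'\|\le Ch^{d-D}$.

Partition $\Omega$ into $k\le Ch^{-d}$ cells of diameter at most $h/2$. Let $\Pi$ be the orthogonal projection onto the functions that are constant on each cell. For $\omega\in\mathcal G$ we have $\|(I-\Pi)e_\omega\|_P^2\le1/4$. Hence the $k$ largest eigenvalues of $\mathcal L'$ sum to at least
$$\operatorname{tr}(\Pi\mathcal L'\Pi)\ge3|\mathcal G|/4.$$
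Those among them that are below $|\mathcal G|/(4k)$ contribute at most $|\mathcal G|/4$. It follows that at least $|\mathcal G|/(2\|\mathcal L'\|)\ge ch^{-d}$ eigenvalues of $\mathcal L'$ are at least $|\mathcal G|/(4k)\ge ch^{d-D}$.

Finally, Assumption 4.2 and (15) give $\mathcal L_P\succeq ch^{2m_0}N^{-1}\mathcal L'$. Since $2m_0+d-D=2s_0$, the lemma follows from the min–max principle. ∎
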